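\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}

\title{\bf Identifiability of Latent Graphs for Heterogeneous Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition-based graphical models give each individual a latent precision matrix and report its zero pattern as a graph. Unless the covariates explain all of the heterogeneity, the response follows a mixture of centered Gaussians, and the reported graph is a feature of the mixing measure. We ask what the law of the data says about this graph. Call a graph compatible with a law if the law is a mixture of centered Gaussians that are Markov to the graph. We prove that the possible families of compatible graphs are exactly the nonempty families closed under adding edges. For example, a single law is compatible with every spanning tree and with no disconnected graph. A preference for sparsity therefore does not single out a graph. In a sample of size $n$, the ambiguity is already present with a polylogarithmic number of clusters. We then give two sharp conditions that remove it. Two mixing measures with the same mixture agree on every set of zero one-dimensional Hausdorff measure. For bounded eigenvalues, the possible neighborhoods of a node are identified whenever its residual variance has a singular distribution. As an application, we show that the posterior of a covariate-dependent product partition model recovers the joint law of covariates and precision matrices when the unexplained heterogeneity has dimension less than one.
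\end{abstract}

\noindent{\it Keywords:} Gaussian graphical model; mixing measure; identifiability; Hausdorff measure; product partition model; posterior consistency.

\section{Introduction}

A Gaussian graphical model reads conditional independence from the zeros of a precision matrix \citep{dempster}. In a heterogeneous population, it is natural to let this matrix differ between individuals and to use covariates to predict it. The partition-based covariate-dependent graphical model (PxG) of \citet{niu} does so through a random partition. For a response $y\in\R^q$ and covariates $x\in\R^p$, it leads to the conditional density and edge probabilities
\begin{equation}\label{eq:pxg}
p(y\mid x)=\sum_j\pi_j(x)\,\mathrm N_q(y;0,\Omega_j^{-1}),
\qquad
p_{st}(x)=\sum_j\pi_j(x)\,\ind\{(\Omega_j)_{st}\neq0\}.
\end{equation}
The edge probabilities, averaged over the posterior, are a main output of the method. As \citet{niu} point out, they describe independence given the latent cluster, which differs from independence under $p(y\mid x)$. They are features of the mixing measure, whereas the theory in that paper concerns the mixture density and its covariance.

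This leaves a basic question: \emph{what does the law of the data say about the latent graph?} The PxG prior does not bound the number of clusters, so \eqref{eq:pxg} can approximate any mixture of centered Gaussians. General mixtures also arise from the premise of the model. If the precision matrix changes continuously with several covariates and one of them is not recorded, the response is a continuous mixture given the others.

For an ordinary positive density, the graphs to which it is Markov are the supergraphs of one least graph \citep{lauritzen}, and that graph is the target of estimation. One might hope that the same holds for latent graphs. A sparsity prior would then have a well-defined target even when the mixing measure is not unique. We show that this hope fails in every combinatorially possible way, and we find sharp conditions under which the latent graph is identified.

\medskip
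\noindent\textbf{Existing literature on identifiability of Gaussian mixtures.}
Graphs defined conditionally on a latent variable also appear in Dirichlet process mixtures of graphical models \citep{rodriguez} and in robust graphical models \citep{finegold}. Finite Gaussian mixtures are identifiable among finite mixtures \citep{teicher,yakowitz}. The work closest to ours is Section 4 of \citet{letac}. They show that a single centered Gaussian has only the trivial representation as a mixture of centered Gaussians. They also show that every rotation-invariant mixing measure gives the same mixture as a measure on multiples of the identity. In particular, a spherical $t$ law is both a gamma mixture and a Wishart mixture. In our language, this confounds the empty graph with the complete graph, but a least compatible graph still exists. We use the two-dimensional case of their identity, which is also an instance of the mean value theorem of \citet{asgeirsson}.

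More recently, \citet{le} study how differential equations satisfied by a kernel obstruct identifiability, and one step of our construction uses this mechanism. \citet{nguyen} study the sets $S$ of location-scale parameters for which Gaussian mixing measures supported on $S$ are identifiable. Our positive results compare the truth with all mixing measures over precision matrices, with no prescribed support. They are related in spirit to projection theorems for discrete measures \citep{heppes} and to dimension bounds for measures under differential or Fourier constraints \citep{arroyo,ayoush}. We know of no earlier description of the set of latent graphs that a mixture allows.

\medskip
\noindent\textbf{Outline of the approach.}
After a reweighting, the mixture reveals the law of $y^T\Omega y$ for each fixed $y$, and nothing else. By perturbing $y$, we show that it also reveals the law of the vector $\Omega y$ on any event that confines $y^T\Omega y$ to a Lebesgue null set. This lemma yields both identifiability theorems. It also yields the rigidity needed for our main construction, which produces, for any nonempty set of edges, a mixture that requires some edge of the set and accepts any one of them.

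\medskip
\noindent\textbf{Novelties of the results.}
\textbf{(1) A complete characterization.} Every nonempty family of graphs closed under adding edges is the family of compatible graphs of some mixture, even if all precision matrices must be close to the identity (Theorem \ref{th:families}).
\textbf{(2) A sharp dimension threshold.} The mass of every set of zero length is identified, with no moment or support condition. This fails for sets of finite length (Theorem \ref{th:length}).
\textbf{(3) The source of the ambiguity.} For bounded eigenvalues, the presence of an edge can be ambiguous only if the residual variances at both of its ends have an absolutely continuous component (Theorem \ref{th:variance}).
\textbf{(4) Statistical consequences.} The ambiguity affects finite mixtures with $O\{(\log n)^q\}$ clusters (Corollary \ref{cor:finite}). Below the dimension threshold, the PxG posterior is consistent for the joint law of covariates and precision matrices (Theorem \ref{th:posterior}).

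\medskip
We set up the problem in \S\ref{sec:general} and state the results in \S\ref{sec:theory}. Three examples follow in \S\ref{sec:examples}, and \S\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

\section{General Formulation}\label{sec:general}

Fix $q\geq2$. Let $\Sy$ be the space of real symmetric $q\times q$ matrices with the operator norm, $\Sy^+$ the positive definite cone, and $\Sy[a,b]$ the set of matrices with all eigenvalues in $[a,b]$. We identify a graph on $\{1,\ldots,q\}$ with its set of edges $e=st$, $s<t$. For $A=(a_{st})\in\Sy$, put
\[
G(A)=\{st:a_{st}\neq0\},\qquad \Sy_G=\{A\in\Sy:G(A)\subseteq G\}.
\]
A \emph{mixing measure} is a probability measure $P$ for $\Omega=(\omega_{st})$ on $\Sy^+$. Its mixture is
\[
f_P(y)=\int\phi_\Omega(y)\,P(d\Omega),\qquad
\phi_\Omega(y)=(2\pi)^{-q/2}(\det\Omega)^{1/2}\exp(-y^T\Omega y/2).
\]
We write $f_P=f_Q$ when the two laws agree. We call $P$ \emph{bounded} if it is carried by some $\Sy[a,b]$ with $0<a\leq b<\infty$, and we then set $\wt P(d\Omega)=(\det\Omega)^{1/2}P(d\Omega)$.

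With covariates, a model is a joint law $\Lambda$ of $(x,\Omega)$, and $y$ has density $\phi_\Omega$ given $(x,\Omega)$. If $P_x$ is the conditional law of $\Omega$ given $x$, then $p(y\mid x)=f_{P_x}(y)$ and $p_{st}(x)=P_x(\omega_{st}\neq0)$. Thus $P_x$ is the heterogeneity left unexplained by the covariates, and identifiability can be studied at one value of $x$ at a time.

A graph $G$ is \emph{compatible} with a mixture $f$ if $f=f_P$ for some $P$ carried by $\Sy_G$. Equivalently, some representation of $f$ gives probability zero to every edge outside $G$. Let $\cF(f)$ be the family of compatible graphs. It contains the complete graph and is closed under adding edges.

Two finite signed measures on $\Sy$ are called \emph{equivalent}, written $\mu\sim\nu$, if they have the same image under $\ell_y:A\mapsto y^TAy$ for every $y\in\R^q$. With $E_{st}$ denoting the matrix units, define for $e=st$
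\[
D_e=E_{ss}+E_{tt},\quad J_e=E_{ss}-E_{tt},\quad
R_e(\theta)=(\cos\theta)J_e+(\sin\theta)(E_{st}+E_{ts}).
\]
Throughout, $\theta$ and the $\theta_e$ are independent and uniform on $[-\pi,\pi]$. The first lemma collects elementary facts. Its last part is the identity of \citet{letac} mentioned above.

\begin{lemma}\label{lem:basic}
{\normalfont(Equivalent measures).}
\begin{enumerate}
\item[(1)] Equivalence is preserved by linear combinations, convolutions, maps $A\mapsto A_0+tA$, and weak limits.
\item[(2)] If $\lambda\geq0$, $\lambda\sim\mu$, and $\mu$ is carried by $\Sy[a,b]$, then so is $\lambda$.
\item[(3)] Equivalent compactly supported measures on the diagonal matrices are equal.
\item[(4)] If $P$ is bounded, then $f_Q=f_P$ if and only if $Q$ is bounded and $\wt Q\sim\wt P$.
\item[(5)] The laws of $(\cos\theta)D_e$ and $R_e(\theta)$ are equivalent.
\end{enumerate}
\end{lemma}

The next lemma is our main tool. The one after it turns statements about equal laws into statements about nearby laws.

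\begin{lemma}\label{lem:slice}
{\normalfont(Null slices).}
Let $\mu\sim0$ be a finite signed measure with bounded support. For every $y\in\R^q$, every Borel set $N\subset\R$ of Lebesgue measure zero, and every Borel set $B\subseteq\R^q$,
\[
\mu\{A:\ y^TAy\in N,\ Ay\in B\}=0.
\]
\end{lemma}

\begin{lemma}\label{lem:compact}
{\normalfont(Compactness).}
Let $\Lambda_0,\Lambda_1,\ldots$ be laws of $(x,\Omega)$ on $\R^p\times\Sy^+$, and let the law of $\Omega$ under $\Lambda_0$ be bounded. Suppose that the law of $(x,y)$ under $\Lambda_k$ converges weakly to that under $\Lambda_0$. Then every subsequence of $(\Lambda_k)$ has a further subsequence converging weakly to a law $\Lambda$ on $\R^p\times\Sy^+$ that has the same $x$-marginal as $\Lambda_0$ and satisfies $f_{P_x}=f_{P_{0,x}}$ for almost every $x$.
\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}.

\section{Theoretical Properties of the Latent Graph}\label{sec:theory}

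We first determine which families $\cF(f)$ occur. We then give conditions for identifiability and apply one of them to the PxG posterior.

\subsection{Families of compatible graphs}

The two obvious properties of $\cF(f)$ turn out to be its only properties.

\begin{theorem}\label{th:families}
{\normalfont(Characterization of compatible families).}
A family $\cF$ of graphs equals $\cF(f)$ for some mixture $f$ if and only if it is nonempty and closed under adding edges. More precisely, for every such $\cF$ and every $\delta\in(0,1)$, there is a density $f$ with the following properties.
\begin{enumerate}
\item[(1)] For each $G\in\cF$, we have $f=f_{P_G}$ for a mixing measure $P_G$ on $\Sy[1-\delta,1+\delta]$ under which $G(\Omega)=G$ almost surely.
\item[(2)] For each $G\notin\cF$, the law $f$ is not a mixture over $\Sy_G\cap\Sy^+$, nor a weak limit of such mixtures.
\end{enumerate}
\end{theorem}
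\begin{proof}
See Appendix \ref{app:families}.
\end{proof}

In part (1), all individuals share one graph and every edge of that graph is present. The ambiguity comes only from variation in the numerical values of the entries. Since there are finitely many families, any measurable assignment $x\mapsto\cF(x)$ of such families is realized by some conditional density $p(y\mid x)$.

For bounded mixing measures, the absence of a least graph requires an entry that changes sign. Indeed,
\[
\partial_s\partial_tf_P(0)=-(2\pi)^{-q/2}\int\omega_{st}\,\wt P(d\Omega),
\]
so an edge that has positive probability and takes only one sign belongs to every compatible graph. Edges can be \emph{added} without changing the law under much weaker conditions.

\begin{proposition}\label{prop:smooth}
{\normalfont(Mixing measures with a density).}
Suppose that $P$ has a continuous density with respect to Lebesgue measure on $\Sy_G\cap\Sy^+$. For every graph $H\supseteq G$, there is a mixing measure $Q$ with $f_Q=f_P$ under which $G(\Omega)=H$ almost surely.
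\end{proposition}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

Proposition \ref{prop:smooth} applies to every G-Wishart distribution. Restricting attention to finite mixtures restores identifiability, but the next result shows that it does not make the graphs statistically distinguishable when the number of clusters may grow slowly.

\begin{corollary}\label{cor:finite}
{\normalfont(Finitely many clusters).}
Let $\cF$ and $f$ be as in Theorem \ref{th:families} with $\delta\leq1/4$, and let $\epsilon\in(0,1)$. There are constants $c_1,c_2>0$ such that, for all $n\geq2$ and $G\in\cF$, some mixing measure $P_{G,n}$ on $\Sy[1-\delta,1+\delta]$ has at most $c_1(\log n)^q$ atoms, each with graph $G$, and satisfies
\[
P_{G,n}\big(|\omega_{st}|>c_2\text{ for all }st\in G\big)\geq1-\epsilon,
\qquad \|f_{P_{G,n}}-f\|_1\leq n^{-2}.
\]
Consequently, for $G,H\in\cF$, the two error probabilities of any test of $P_{G,n}$ against $P_{H,n}$ based on $n$ independent observations sum to at least $1-1/n$.
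\end{corollary}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

The edge strength $c_2$ does not depend on $n$, so the difficulty is not caused by vanishing signals.

\subsection{Conditions for identifiability}

\subsubsection{Heterogeneity of dimension less than one}

A set has \emph{zero length} if its one-dimensional Hausdorff measure is zero, that is, if it can be covered by countably many balls whose radii have arbitrarily small sum. Countable sets and sets of Hausdorff dimension less than one have zero length.

\begin{theorem}\label{th:length}
{\normalfont(Sets of zero length are identified).}
Let $P$ and $Q$ be arbitrary mixing measures with $f_P=f_Q$. Then $P(Z)=Q(Z)$ for every Borel set $Z\subset\Sy^+$ of zero length. In particular, if $P$ is carried by a set of zero length, then $Q=P$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ident}.
\end{proof}

Nothing is assumed about the competitor $Q$. When $P$ has finitely many atoms, the last assertion can also be obtained by projection arguments in the style of \citet{heppes}. Theorem \ref{th:length} covers nonatomic measures as well, and it identifies the low-dimensional part of a measure even when the remainder is not identified. The example in \S\ref{sec:ex1} shows that zero length cannot be replaced by finite length.

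\subsubsection{Singular residual variances}

The residual variance in the regression of $y_s$ on the other coordinates, given $\Omega$, is $1/\omega_{ss}$. A condition on this one number identifies the graph around $s$, whatever the dimension of the heterogeneity.

\begin{theorem}\label{th:variance}
{\normalfont(Identification of neighborhoods).}
Let $P$ be bounded, and suppose that the law of $\omega_{ss}$ under $P$ is singular with respect to Lebesgue measure, for instance discrete. If $f_Q=f_P$, then $\wt P$ and $\wt Q$ have the same image under the map that sends $\Omega$ to its $s$th row. Hence a set of nodes is the neighborhood of $s$ with positive probability under $Q$ if and only if it is so under $P$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ident}.
\end{proof}

Suppose, in particular, that $G(\Omega)=G$ almost surely under a bounded $P$, and that the singularity condition holds at all nodes except at most one. Every pair of nodes then contains a node covered by the theorem, so $G(\Omega)=G$ almost surely in every representation of $f_P$. Two exceptional nodes are too many, by \S\ref{sec:ex1}.

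\subsection{Posterior consistency}

We consider the Gaussian-G-Wishart version of PxG with the cohesion function $\alpha(|S|-1)!$ used by \citet{niu}, without truncating the number of clusters. Its posterior is that of a Dirichlet process mixture for $(x,y)$, with densities
\[
f_M(x,y)=\int\mathrm N_p(x;m,vI)\,\phi_\Omega(y)\,M(dm,dv,d\Omega).
\]
Let $\Lambda_M$ be the induced law of $(x,\Omega)$. The posterior mean of $\Lambda_M$ is the predictive law of the covariates and precision matrix of a new individual, on which graph prediction is based.

\begin{assumption}\label{as:truth}
{\normalfont(The true law).}
The observations are independent copies of $(x,y)$ generated from $\Lambda_0$. The covariate has a bounded density and a finite second moment, and the law of $\Omega$ is bounded. For almost every $x$, the conditional law $P_{0,x}$ is carried by a set of zero length, which may depend on $x$.
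\end{assumption}

\begin{assumption}\label{as:prior}
{\normalfont(The prior).}
Under $\Pi$, the measure $M$ is a Dirichlet process with fixed concentration $\alpha>0$ and a base measure of full support on $\R^p\times(0,\infty)\times\Sy^+$.
\end{assumption}

The PxG prior satisfies Assumption \ref{as:prior}. Its covariate parameters are normal-inverse-gamma, and it gives positive probability to the complete graph, on which the G-Wishart law is a Wishart law.

\begin{theorem}\label{th:posterior}
{\normalfont(Consistency for the latent law).}
Under Assumptions \ref{as:truth} and \ref{as:prior}, for every weak neighborhood $\mathcal U$ of $\Lambda_0$,
\[
\Pi(\Lambda_M\in\mathcal U\mid x_{1:n},y_{1:n})\longrightarrow1\quad\text{almost surely}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:posterior}.
\end{proof}

The truth need not be a finite Gaussian mixture, and $x\mapsto P_{0,x}$ need only be measurable. By the portmanteau theorem, the posterior of the thresholded edge probability $\Lambda_M(x\in B,\ |\omega_{st}|>c)$ concentrates at its true value whenever this event has a $\Lambda_0$-null boundary. If $\Omega=\Omega_0(x)$ for a continuous function $\Omega_0$ on $\R^p$, then the posterior of $\Lambda_M\{\|\Omega-\Omega_0(x)\|\geq c\}$ concentrates at zero for every $c>0$.

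\section{Examples}\label{sec:examples}

\subsection{Example 1: one unrecorded covariate}\label{sec:ex1}

Fix an edge $e$ and $r\in(0,1)$, and let $u\in[-\pi,\pi]$ be an unrecorded covariate. Consider the two populations
\begin{align*}
\Omega&=I+r(\cos u)D_e, && u\text{ has density }\frac{\sqrt{1-r^2}}{2\pi(1+r\cos u)};\\
\Omega&=I+rR_e(u), && u\text{ is uniform}.
\end{align*}
The values of $(\det\Omega)^{1/2}$ are $1+r\cos u$ and $\sqrt{1-r^2}$. In both cases, the reweighted measure $\wt P$ is therefore $\sqrt{1-r^2}$ times the law of $\Omega$ under a uniform $u$. By Lemma \ref{lem:basic}, the two populations have the same law of $y$.

The first population has no edge. The second has the edge $e$ almost surely, with partial correlation $-r\sin u/\sqrt{1-r^2\cos^2u}$, whose absolute value tends to one almost surely as $r\to1$. The mixing measures live on a segment and on a circle, and exactly two residual variances are nonconstant. This shows that Theorem \ref{th:length} and the consequence of Theorem \ref{th:variance} are sharp. Adding an independent recorded covariate shows that no procedure is consistent if finite length is allowed in Assumption \ref{as:truth}.

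\subsection{Example 2: a chain with constant diagonal}

In the second simulation of \citet{niu}, $q=5$, $\omega_{ss}=1.4$, $\omega_{s,s+1}=x$, all other entries vanish, and $x$ is uniform on $(-0.8,0.8)$. They report that methods fitting one precision matrix fail to find the chain. Since the diagonal is constant, Theorem \ref{th:variance} shows that the chain is nevertheless identified from the law of $y$ alone. Even if $x$ is discarded, every representation of that law has exactly the chain as its graph, almost surely.

\subsection{Example 3: every spanning tree}

Apply Theorem \ref{th:families} to the family of connected graphs. The resulting law rules out every disconnected graph, yet each of the $q^{q-2}$ spanning trees explains it exactly. For $q\geq3$, no edge is common to all of these explanations. A prior with independent Bernoulli edges of equal probability gives all of them the same weight. Similarly, the family of nonempty graphs gives a law that requires an edge and accepts any single edge. Finally, take the family of all graphs. Convex combinations of the measures $P_G$ then produce every vector of edge probabilities in $[0,1]^{q(q-1)/2}$, all with the same law of $y$.

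\section{Discussion}\label{sec:discussion}

These results describe what covariates must accomplish in a heterogeneous graphical model. It is enough that the heterogeneity they leave unexplained has zero length. With bounded eigenvalues, the possible neighborhoods are also identified if the covariates leave the residual variances discrete. Without such conditions, one unrecorded scalar can create or erase a strong edge, and in general there is no least latent graph. This suggests that covariates which predict the residual variances are valuable even when only the edges are of interest.

Three questions remain. First, the separation in Theorem \ref{th:families}(2) is obtained by compactness. It may be very small, and we have no explicit lower bound for it. Second, Theorem \ref{th:posterior} gives no rate, and it does not show that the unthresholded inclusion probability of an absent edge tends to zero. Third, when several minimal graphs are compatible, the posterior must choose among them through the prior, and we do not know which choice the G-Wishart prior makes.

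\appendix

\section{Proofs of Lemmas \ref{lem:basic}--\ref{lem:compact}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(1) holds because each $\ell_y$ is linear and continuous.

(2) For each unit vector $y$, we have $y^TAy\in[a,b]$ for $\lambda$-almost every $A$. Apply this to a countable dense set of unit vectors.

(3) The Fourier transform of the difference, viewed as a measure on $\R^q$, is analytic and vanishes at every point $(y_1^2,\ldots,y_q^2)$. Hence it vanishes identically.

(4) The characteristic function of $f_P$ at $\sqrt{2t}\,u$ is $\int\exp(-t\,u^T\Omega^{-1}u)\,P(d\Omega)$. If $f_Q=f_P$, uniqueness of Laplace transforms shows that the laws of $\Omega^{-1}$ under $P$ and $Q$ are equivalent, so $Q$ is bounded by (2). For bounded measures the densities are continuous, and
\[
(2\pi)^{q/2}f_P(\sqrt{2t}\,y)=\int\exp(-t\,y^T\Omega y)\,\wt P(d\Omega),\qquad t\geq0.
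\]
Both directions now follow from uniqueness of Laplace transforms.

(5) Write $(y_s,y_t)=r(\cos\varphi,\sin\varphi)$. Then $y^TR_e(\theta)y=r^2\cos(\theta-2\varphi)$, which has the same law as $r^2\cos\theta=(\cos\theta)\,y^TD_ey$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Fix $u\in\R^q$, and let $m_u$ be the image under $\ell_y$ of the complex measure $\exp(2iu^TAy)\,\mu(dA)$. For $\xi\neq0$, the image of $\mu$ under $\ell_{y+u/\xi}$ is zero. Its Fourier transform at $\xi$ gives
\[
\int\exp\big\{i\xi\,y^TAy+2iu^TAy+iu^TAu/\xi\big\}\,\mu(dA)=0.
\]
Subtracting this from the Fourier transform of $m_u$, we obtain
\[
|\widehat m_u(\xi)|\leq\int\big|1-\exp(iu^TAu/\xi)\big|\,|\mu|(dA)
\leq\frac{1}{|\xi|}\int|u^TAu|\,|\mu|(dA).
\]
As $\widehat m_u$ is also bounded, it lies in $L^2(\R)$. By Plancherel's theorem $m_u$ is absolutely continuous, so
\[
0=m_u(N)=\int\ind_N(y^TAy)\exp(2iu^TAy)\,\mu(dA).
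\]
This holds for all $u$. Hence the image of $\ind_N(y^TAy)\,\mu(dA)$ under $A\mapsto Ay$ has zero Fourier transform, and is zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Regard $\Lambda_k$ as a law of $(x,\Sigma)$, where $\Sigma=\Omega^{-1}$ lies in the closed cone of positive semidefinite matrices. With $\zeta$ standard normal, we have $\Pr(|y_s|>R)\geq\Pr(\Sigma_{ss}>R^2)\Pr(|\zeta|>1)$. Tightness of the laws of $(x,y)$ therefore implies tightness of $(\Lambda_k)$. By convergence of characteristic functions, any subsequential limit $\Lambda$ satisfies
\[
\int\exp(iz^Tx-u^T\Sigma u/2)\,d\Lambda=\int\exp(iz^Tx-u^T\Sigma u/2)\,d\Lambda_0
\]
for all $z$ and $u$. By Fourier uniqueness in $z$, the $x$-marginals agree, and for almost every $x$ the conditional expectations of $\exp(-u^T\Sigma u/2)$ agree for all rational $u$, hence for all $u$. For such $x$, the conditional laws of $y$ agree and the conditional laws of $\Sigma$ are equivalent. By Lemma \ref{lem:basic}(2), $\Sigma$ is positive definite almost surely under $\Lambda$. The convergence therefore holds on $\R^p\times\Sy^+$, where inversion is a homeomorphism.
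\end{proof}

\section{Proof of Theorem \ref{th:families}}\label{app:families}

Call a signed measure \emph{realizable on $G$} if it is equivalent to a finite nonnegative measure carried by $\Sy_G$. We use the following consequence of Lemma \ref{lem:basic}(1)--(2) twice.

\begin{quote}
$(*)$ Let $\sigma_k\to\sigma$ weakly, all carried by one set $\Sy[-R,R]$, and let $\lambda_k\sim\sigma_k$ be nonnegative measures carried by $\Sy_G$. Then $(\lambda_k)$ is weakly relatively compact, and each of its limits is nonnegative, carried by $\Sy_G$, and equivalent to $\sigma$.
\end{quote}

Indeed, the $\lambda_k$ are carried by the compact set $\Sy[-R,R]\cap\Sy_G$, and their masses $\sigma_k(\Sy)$ converge.

Fix a nonempty set $C$ of edges, and let $C^c$ be the complementary graph. For $e\in C$, let $\nu_e$ be the law of $J_e+(\cos\theta)D_e$ and let $\gamma_e$ be the law of $J_e-R_e(\theta)$. Since $-R_e(\theta)=R_e(\theta+\pi)$, Lemma \ref{lem:basic} gives $\nu_e\sim\gamma_e$. The first measure lives on a segment of diagonal matrices that avoids the origin. The second lives on a circle through the origin. Put $\nu=\sum_{e\in C}\nu_e$.

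\begin{lemma}\label{lem:rigid}
If $\lambda\geq0$ is carried by $\Sy_{C^c}$ and $\lambda\sim\nu$, then $\lambda=\nu$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(2), $\lambda$ has bounded support. Apply Lemma \ref{lem:slice} to $\lambda-\nu$, with $y$ the $s$th coordinate vector, $N=\{0\}$ and $B=\R^q\setminus\{0\}$. Since $\nu$ is carried by diagonal matrices, we find that, for $(\lambda+\nu)$-almost every $A$ and every $s$,
\begin{equation}\label{eq:row}
a_{ss}=0\quad\Longrightarrow\quad\text{the $s$th row of $A$ vanishes}.
\end{equation}
Let $U$ be a nonempty set of nodes. Average the identity $\lambda\{y^TAy=0\}=\nu\{y^TAy=0\}$ over $y$ in the unit ball of the coordinate subspace $\R^U$. A nonzero quadratic form vanishes only on a null set, so
\[
\lambda\{A_{UU}=0\}=\nu\{A_{UU}=0\}.
\]
Put $V(A)=\{s:a_{ss}\neq0\}$. By \eqref{eq:row}, the last display says that $\lambda$ and $\nu$ give the same mass to $\{V(A)\cap U=\emptyset\}$. Their total masses also agree. By inclusion and exclusion, they have the same image under $V$.

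Under $\nu$, the set $V(A)$ is almost everywhere the pair of endpoints of an edge in $C$. The same is thus true under $\lambda$. By \eqref{eq:row}, the entry indexed by that edge is the only off-diagonal entry that could be nonzero, and it vanishes on $\Sy_{C^c}$. So $\lambda$ is carried by diagonal matrices, and Lemma \ref{lem:basic}(3) applies.
\end{proof}

\begin{lemma}\label{lem:clause}
There is a finite signed measure $\sigma_C$, carried by $\Sy[-3,3]$, that is realizable on $G$ if and only if $G\cap C\neq\emptyset$.
\end{lemma}
\begin{proof}
Identify the diagonal matrices with $\R^q$. Let $g$ be a smooth probability density supported in $(-1,1)^q$, and put
\[
L=2\|g\|_\infty+4\max_{s<t}\|\partial_s\partial_tg\|_\infty,\qquad c=(2\pi4^qL)^{-1}.
\]
For $0<\rho\leq1/2$, let $g_\rho(d)=\rho^{-q}g(d/\rho)$, regarded also as a probability measure on diagonal matrices. Let $\kappa_\rho$ be the uniform law on diagonal matrices with diagonal in $[-2\rho,2\rho]^q$. Define
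\[
\sigma^\rho=\nu*\kappa_\rho-4c\rho\,g_\rho,
\]
which is carried by $\Sy[-3,3]$. We show that $\sigma^\rho$ is realizable on $\{e\}$ for every $e\in C$, and that it is not realizable on $C^c$ when $\rho$ is small. The lemma follows with $\sigma_C=\sigma^\rho$ for such a $\rho$.

\smallskip
\emph{Step 1: any one edge of $C$ suffices.} Fix $e=st\in C$. On $\Sy_{\{e\}}$ use the coordinates $(d,w)$, where $d$ is the diagonal and $w=a_{st}$. The matrix $J_e-R_e(\theta)$ has diagonal part $(1-\cos\theta)J_e$ and $w=-\sin\theta$. The arc $|\theta|\leq\arcsin\rho$ contributes a density of at least $1/(2\pi)$ to $w$ on $[-\rho,\rho]$. On this arc $1-\cos\theta\leq\sin^2\theta\leq\rho$, so the translate of $[-2\rho,2\rho]^q$ by the diagonal part contains $[-\rho,\rho]^q$. Therefore
\begin{equation}\label{eq:dominate}
\gamma_e*\kappa_\rho\ \geq\ \frac{1}{2\pi(4\rho)^q}\times\text{Lebesgue measure on }[-\rho,\rho]^{q+1}.
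\end{equation}
Since $y^TAy=\sum_jd_jy_j^2+2wy_sy_t$, every function $\exp(i\xi\,y^TAy)$ is annihilated by the operator $\partial_w^2-4\partial_{d_s}\partial_{d_t}$. Let $k(w)=(\rho-|w|)_+^2$, so that $k''=2\cdot\ind_{(-\rho,\rho)}-4\rho\,\delta_0$ in the sense of distributions. Then
\[
(\partial_w^2-4\partial_{d_s}\partial_{d_t})\{g_\rho(d)k(w)\}=h(d,w)-4\rho\,g_\rho(d)\delta_0(w),
\]
where
\[
h(d,w)=2g_\rho(d)\ind_{(-\rho,\rho)}(w)-4k(w)\,\partial_s\partial_tg_\rho(d).
\]
Integration by parts against $\exp(i\xi\,y^TAy)$ shows that $h\sim4\rho\,g_\rho$, with $h$ regarded as a signed density on $\Sy_{\{e\}}$. Moreover, $h$ is supported in $[-\rho,\rho]^{q+1}$ and $|h|\leq L\rho^{-q}$. By \eqref{eq:dominate} and the choice of $c$, the measure $\gamma_e*\kappa_\rho-ch$ is nonnegative. Hence
\[
\sigma^\rho\ \sim\ \sum_{e'\in C\setminus\{e\}}\nu_{e'}*\kappa_\rho+(\gamma_e*\kappa_\rho-ch),
\]
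and the right side is nonnegative and carried by $\Sy_{\{e\}}$.

\smallskip
\emph{Step 2: all the other edges together do not suffice.} Suppose that, along a sequence $\rho\to0$, there are nonnegative measures $\lambda_\rho\sim\sigma^\rho$ carried by $\Sy_{C^c}$. Since $\sigma^\rho\to\nu$ weakly, $(*)$ and Lemma \ref{lem:rigid} give $\lambda_\rho\to\nu$ weakly.

Let $Y$ be a random vector with a smooth density $\eta$ whose support is a compact subset of $\{y:|y|<1,\ y_j>0\text{ for all }j\}$. Define
\[
\psi_\rho(A)=\frac{1}{2\rho}\Pr\big(|Y^TAY|\leq\rho\big)\geq0.
\]
By Fubini's theorem, equivalent measures give $\psi_\rho$ the same integral. On the support of $g_\rho$ we have $\|A\|\leq\rho$, and so $\psi_\rho=1/(2\rho)$. Thus
\begin{equation}\label{eq:balance}
\int\psi_\rho\,d\lambda_\rho+2c=\int\psi_\rho\,d(\nu*\kappa_\rho).
\end{equation}
The support of $\nu$ is a compact set of nonzero diagonal matrices. It therefore has a compact neighborhood $W$ in $\Sy$ such that $|Ay|$ is bounded away from zero for $A\in W$ and $y$ in the support of $\eta$. The phase $y^TAy$ has gradient $2Ay$, so two integrations by parts give
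\[
\sup_{A\in W}\Big|\int\exp(i\xi\,y^TAy)\,\eta(y)\,dy\Big|\leq\frac{\text{const}}{1+\xi^2}.
\]
By Fourier inversion, $Y^TAY$ has a density $r(A,z)$ that is jointly continuous on $W\times\R$. Hence $\psi_\rho\to r(\cdot,0)$ uniformly on $W$.

Choose a continuous function $\chi$ with $0\leq\chi\leq\ind_W$ that equals one near the support of $\nu$. The right side of \eqref{eq:balance} converges to the finite number $\int r(A,0)\,\nu(dA)$. The left side is at least $\int\chi\psi_\rho\,d\lambda_\rho+2c$, which converges to $\int r(A,0)\,\nu(dA)+2c$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:families}]
Necessity was noted in \S\ref{sec:general}. For sufficiency, let $G_1,\ldots,G_m$ be the graphs outside $\cF$, where $m$ may be zero, and put $C_j=G_j^c$. Each $C_j$ is nonempty because $\cF$ contains the complete graph. Since $\cF$ is closed under adding edges, a graph belongs to $\cF$ if and only if it meets every $C_j$.

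\smallskip
\emph{Step 1: combining the constraints.} Put
\[
\sigma=\delta_0+\sum_{j=1}^m\sigma_{C_j}*\delta_{10jI},
\]
where $\delta_A$ is the point mass at $A$. By Lemma \ref{lem:clause}, for each $G\in\cF$ there is a nonzero nonnegative measure $\lambda_G\sim\sigma$ carried by $\Sy_G$.

Conversely, let $\lambda\sim\sigma$ be nonnegative, and put $I_j=[10j-3,10j+3]$ for $0\leq j\leq m$. For $\lambda$-almost every $A$, we have $y^TAy\in\bigcup_jI_j$ for a countable dense set of unit vectors $y$, hence for all unit vectors. The unit sphere is connected, so all these values lie in a single $I_j$. For a unit vector $y$, restricting the image of $\lambda$ under $\ell_y$ to $I_j$ is therefore the same as first restricting $\lambda$ to $\Sy[10j-3,10j+3]$. For $j\geq1$, this restriction of $\lambda$ is consequently equivalent to $\sigma_{C_j}*\delta_{10jI}$. By Lemma \ref{lem:clause}, it cannot be carried by $\Sy_{G_j}$. Thus $\sigma$ is realizable exactly on the graphs in $\cF$.

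\smallskip
\emph{Step 2: making every edge present.} For a graph $G$ and $\epsilon>0$, let $\beta_G^\epsilon$ be the law of
\begin{equation}\label{eq:beta}
\epsilon\sum_{e\in G}R_e(\theta_e)+\epsilon\sum_{e\notin G}(\cos\theta_e)D_e.
\end{equation}
By Lemma \ref{lem:basic}, $\beta_G^\epsilon\sim\beta_\emptyset^\epsilon$. For $G\in\cF$, it follows that $\lambda_G*\beta_G^\epsilon\sim\sigma*\beta_\emptyset^\epsilon$. The left side is carried by $\{A:G(A)=G\}$, because each entry indexed by $e\in G$ contains the independent nonatomic summand $\epsilon\sin\theta_e$. As $\epsilon\to0$, we have $\sigma*\beta_\emptyset^\epsilon\to\sigma$ weakly. By $(*)$, we can fix $\epsilon$ so small that $\sigma*\beta_\emptyset^\epsilon$ is realizable on none of $G_1,\ldots,G_m$.

\smallskip
\emph{Step 3: passing to mixtures.} Let $\tau$ and $\tau_G$ be the images of $\sigma*\beta_\emptyset^\epsilon$ and $\lambda_G*\beta_G^\epsilon$ under $A\mapsto I+tA$. This map preserves graphs. Choose $t>0$ so small that $\tau$, and hence each $\tau_G$, is carried by $\Sy[1-\delta,1+\delta]$. For $G\in\cF$, let $P_G$ be the probability measure proportional to $(\det\Omega)^{-1/2}\tau_G(d\Omega)$. Then
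\[
f_{P_G}(y)\ \propto\ \int\exp(-y^T\Omega y/2)\,\tau(d\Omega),
\]
so all the $P_G$ have the same mixture $f$. This proves (1).

If $f=f_Q$ with $Q$ carried by $\Sy_{G_j}$, then Lemma \ref{lem:basic}(4) shows that a positive multiple of $\wt Q$ is equivalent to $\tau$. This contradicts Step 2. If $f$ were a weak limit of mixtures over $\Sy_{G_j}\cap\Sy^+$, then Lemma \ref{lem:compact}, with a constant covariate, would produce such a $Q$, because $\Sy_{G_j}$ is closed. This proves (2).
\end{proof}

\section{Proofs of Proposition \ref{prop:smooth} and Corollary \ref{cor:finite}}\label{app:smooth}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $\kappa$ be a continuous compactly supported probability density on $\Sy_G$. With the measures from \eqref{eq:beta}, $k=\kappa*\beta_\emptyset^1$ is another such density, and $k\sim\kappa*\beta_H^1$. The latter measure is carried by $\Sy_H$, and each entry indexed by $H$ has a nonatomic law under it. Call a positive multiple of the image of $k$ under $A\mapsto A_0+tA$, with $A_0\in\Sy_G$ and $t>0$, a \emph{copy} of $k$. Each copy is then equivalent to a nonnegative measure carried by $\{A:G(A)=H\}$.

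We claim that every continuous compactly supported function $h\geq0$ on $\Sy_G$ is almost everywhere a countable sum of copies supported in the support of $h$. Fix a cube containing the support of $k$. If $h\neq0$, lower Riemann sums give finitely many cubes $B_i$ with disjoint interiors such that $h_i=\min_{B_i}h>0$ and $\sum_ih_i\operatorname{vol}(B_i)\geq\frac12\int h$. In each $B_i$, place the copy obtained by mapping the fixed cube onto $B_i$ and scaling its maximum to $h_i$. Subtracting these copies leaves a continuous nonnegative function, and removes a positive fraction of $\int h$ that depends only on $k$ and the fixed cube. Iteration proves the claim.

By a partition of unity, the density of $(\det\Omega)^{1/2}P(d\Omega)$ is a countable sum of continuous nonnegative functions with compact support in $\Sy_G\cap\Sy^+$. It is therefore a countable sum of copies with compact support there. Replace each copy by its equivalent measure with graph $H$, which is carried by $\Sy^+$ by Lemma \ref{lem:basic}(2). Let $\lambda$ be the sum of the replacements and put $Q=(\det\Omega)^{-1/2}\lambda$. Monotone convergence gives $\int\phi_\Omega(y)\,Q(d\Omega)=f_P(y)$ for all $y$. Integration over $y$ shows that $Q$ is a probability measure.
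\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
We use the theorem of \citet{richter}: given $D$ integrable functions on a probability space, some nonnegative combination of at most $D$ point masses on that space gives them the same integrals.

Choose $c_2>0$ so that, for each $G\in\cF$, the event $\{|\omega_{st}|>c_2\text{ for all }st\in G\}$ has $P_G$-probability at least $1-\epsilon$. Apply Richter's theorem to $P_G$ on $\{\Omega\in\Sy[1-\delta,1+\delta]:G(\Omega)=G\}$. As functions, take the constant one, the indicator of this event, and the coefficients of the polynomial
\[
y\longmapsto(\det\Omega)^{1/2}\sum_{j<m}\frac{\{-y^T(\Omega-I)y/2\}^j}{j!}.
\]
This gives a probability measure $P'$ with at most $(2m)^q+2$ atoms. For real $z$, we have $|\exp(z)-\sum_{j<m}z^j/j!|\leq2^{-m}\exp(2|z|)$. Taking $z=-y^T(\Omega-I)y/2$, so that $2|z|\leq\delta|y|^2$, we obtain
\[
|f_{P'}(y)-f(y)|\leq2^{1-m}\Big(\frac{1+\delta}{2\pi}\Big)^{q/2}\exp\{-(1/2-\delta)|y|^2\}.
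\]
The integral of the right side is at most $n^{-2}$ for some $m=O(\log n)$, and we take $P_{G,n}=P'$. The total variation distance between samples of size $n$ from $f_{P_{G,n}}$ and $f_{P_{H,n}}$ is then at most $n\cdot n^{-2}$, which gives the bound for tests.
\end{proof}

\section{Proofs of Theorems \ref{th:length} and \ref{th:variance}}\label{app:ident}

\begin{proof}[Proof of Theorem \ref{th:length}]
We first reduce to bounded support. We have
\[
\phi_\Omega(y)\exp(-|y|^2/2)=w(\Omega)\,\phi_{\Omega+I}(y),\qquad
w(\Omega)=\Big\{\frac{\det\Omega}{\det(\Omega+I)}\Big\}^{1/2}\in(0,1).
\]
Let $\mu$ be the image of $w\cdot(P-Q)$ under $T(\Omega)=(\Omega+I)^{-1}$. It is carried by $\Sy[0,1]$. The Fourier transform of $(f_P-f_Q)\exp(-|y|^2/2)=0$ gives $\int\exp(-u^TAu/2)\,\mu(dA)=0$ for all $u$. By uniqueness of Laplace transforms, $\mu\sim0$.

It suffices to prove that $\mu(Z)=0$ for every compact set $Z$ of zero length. Inner regularity then extends this to Borel sets of zero length. Since their subsets also have zero length, $|\mu|$ vanishes on them. Finally, $T$ is a Lipschitz homeomorphism onto an open set and $w>0$, so $|P-Q|$ also vanishes on Borel sets of zero length.

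Let $Z$ be nonempty, compact and of zero length, and define
\[
Z_y=\{A\in\Sy:Ay=A'y\text{ for some }A'\in Z\}\supseteq Z.
\]
The set $N=\ell_y(Z)$ is compact and Lebesgue null because $\ell_y$ is Lipschitz. Every $A\in Z_y$ satisfies $y^TAy\in N$. Lemma \ref{lem:slice}, with $B=\{A'y:A'\in Z\}$, therefore gives
\begin{equation}\label{eq:Zy}
\mu(Z_y)=0\qquad\text{for every }y.
\end{equation}
Now fix $A\notin Z$, at distance $d>0$ from $Z$. Given $\epsilon>0$, cover $Z$ by balls with centers $A_i\in Z$ and radii $r_i$ such that $\sum_ir_i<\epsilon$. If $|y|\leq1$ and $A\in Z_y$, then $|(A-A_i)y|\leq r_i$ for some $i$. The matrix $A-A_i$ has a unit eigenvector $v_i$ whose eigenvalue has absolute value at least $d$, so $|v_i^Ty|\leq r_i/d$. Inside the unit ball, these slabs have total volume at most a constant times $\epsilon/d$. Hence $\{y:|y|\leq1,\ A\in Z_y\}$ is Lebesgue null for every $A\notin Z$.

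The set $\{(A,y):A\in Z_y\}$ is closed. Averaging \eqref{eq:Zy} over the unit ball and applying Fubini's theorem gives $\mu(Z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:variance}]
By Lemma \ref{lem:basic}(4), $Q$ is bounded and $\wt P\sim\wt Q$. Let $N$ be a Lebesgue null Borel set with $P(\omega_{ss}\in N)=1$, and let $y$ be the $s$th coordinate vector. Equivalence gives $\wt Q(\omega_{ss}\notin N)=\wt P(\omega_{ss}\notin N)=0$. Lemma \ref{lem:slice} then gives $\wt P(\Omega y\in B)=\wt Q(\Omega y\in B)$ for every Borel set $B$. The last assertion follows because reweighting by $(\det\Omega)^{1/2}$ does not change null sets.
\end{proof}

\section{Proof of Theorem \ref{th:posterior}}\label{app:posterior}

We use two standard results; see Chapters 4 and 6 of \citet{ghosal}. First, a Dirichlet process on a Polish space whose base measure has full support gives positive probability to every nonempty weakly open set of probability measures. Second, by the theorem of \citet{schwartz}, if the prior gives positive probability to every Kullback--Leibler neighborhood of the true density, then the posterior probability of every weak neighborhood of the true law tends to one almost surely.

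\begin{proof}
Let $f_0$ be the true density of $(x,y)$. By Assumption \ref{as:truth}, it is bounded and has a finite second moment. Write $K(M)=\int f_0\log(f_0/f_M)$.

We first verify the Kullback--Leibler condition. Fix $\epsilon\in(0,1)$ and a relatively compact open neighborhood $O$ of $(0,1,I)$ in $\R^p\times(0,\infty)\times\Sy^+$. The set $\mathcal O=\{M:M(O)>\epsilon/2\}$ is weakly open. For some constant $c_\epsilon$ and all $M\in\mathcal O$,
\begin{equation}\label{eq:envelope}
\log\{f_0(x,y)/f_M(x,y)\}\leq c_\epsilon(1+|x|^2+|y|^2),
\end{equation}
and the right side is $f_0$-integrable. The kernel is nonnegative and continuous in its parameters, so $M\mapsto f_M(x,y)$ is weakly lower semicontinuous. By \eqref{eq:envelope} and Fatou's lemma, $K$ is upper semicontinuous on $\mathcal O$.

For $v>0$, let $M_v'$ be the law of $(x,v,\Omega)$ under $\Lambda_0$, and put $M_v=(1-\epsilon)M_v'+\epsilon\,\delta_{(0,1,I)}\in\mathcal O$. The density $f_{M_v'}$ is the convolution of $f_0$ in $x$ with $\mathrm N_p(0,vI)$. It converges to $f_0$ in $L^1$ as $v\to0$, and hence almost everywhere along a sequence. Along this sequence, \eqref{eq:envelope} and Fatou's lemma give $\limsup K(M_v)\leq-\log(1-\epsilon)$. Thus
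\[
\{M\in\mathcal O:K(M)<-2\log(1-\epsilon)\}
\]
is open and nonempty, and has positive prior probability. Since $\epsilon$ is arbitrary, Schwartz's theorem shows that the posterior of $f_M$ is weakly consistent at $f_0$.

Now suppose that $f_{M_k}\to f_0$ weakly. By Lemma \ref{lem:compact}, every subsequence of $(\Lambda_{M_k})$ has a further subsequence whose limit has the true $x$-marginal and satisfies $f_{P_x}=f_{P_{0,x}}$ for almost every $x$. By Assumption \ref{as:truth} and Theorem \ref{th:length}, $P_x=P_{0,x}$ for almost every $x$. The limit is therefore $\Lambda_0$, and so $\Lambda_{M_k}\to\Lambda_0$. As the weak topologies are metrizable, there is a weak neighborhood $\mathcal V$ of $f_0$ such that $f_M\in\mathcal V$ implies $\Lambda_M\in\mathcal U$. The posterior probability of $\{f_M\in\mathcal V\}$ tends to one almost surely, which completes the proof.
\end{proof}

\end{document}
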